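# Entropy sets the length of time series needed to reconstruct a network of expanding maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a chaotic network of $N$ nodes be observed before its links can be identified? We answer this question for directed networks of bounded degree, made of identical expanding circle maps with nondegenerate pairwise couplings from a trigonometric library. We first let $N\to\infty$, and then let the coupling and the ratio of measurement noise to coupling tend to zero. The minimum length is then $(2/K_2)\ln N$ for reconstructing all nodes and $(1/K_1)\ln N$ for almost all nodes. Here $K_1$ and $K_2$ are the Kolmogorov–Sinai entropy and the correlation entropy of one isolated node. Neither threshold depends on the degree. Between them, the Rényi entropies give the exponent of the number of errors. If the maps and couplings are known, any constant above $2/K_2$ also suffices for weakly coupled undirected networks with hubs, provided all subgraphs are sparse and the noise is small relative to one link. Without weak coupling, any constant above $2/\ln\sigma$ suffices for bounded-degree networks that expand by a factor $\sigma$, under small noise.

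## 1. Introduction

Many systems in neuroscience, chemistry and optics consist of dynamical units that influence one another along the links of a graph. The links are seldom visible and must be inferred from short, noisy recordings of the nodes. Sparse regression is a standard way to do so [STW18, KKS19, TE23].

Pereira, Roque dos Santos and van Strien [PRS23] brought ergodic theory to this problem. They assume exponential mixing and a physical measure close to a product. Their Ergodic Basis Pursuit recovers a node of degree $\Delta$ from a time series of length of order $\Delta^2\ln N$. For the hubs of a Barabási–Albert network this becomes $N\ln N$, and their stability bound is informative when the noise decays polynomially in $N$. For stochastic networks, the order $\ln N$ is known in several models [BIM10, LBB+26], and limits of correlation-based methods are studied in [MBK26]. These works leave open what the minimum length is for a deterministic network, and which feature of the system determines it.

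Here we show that, for weakly coupled expanding circle maps measured with enough precision, the answer is the entropy of a single node. We prove matching bounds for one explicit method and for all methods. The degree affects how small the coupling and the noise must be, but it drops out of the limiting length. We also prove degree-free upper bounds for undirected networks with hubs, and for expanding networks whose coupling is not weak.

The constants $1/K_1$ and $2/K_2$ are familiar from the problem of telling random sequences or orbits apart [AW85, Pit85, BLR19]. In a network, two nodes with nearly equal recordings can be mistaken for each other. Our main task is to prove that the many other ways in which a group of nodes can imitate another group are no more likely on the exponential scale. This follows from an entropy inequality for invariant measures carried by additive relations.

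## 2. Expanding dynamics on networks

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|\cdot|_{\mathbb T}$. We study $x(t+1)=F(x(t))$ on $\mathbb T^N$, where

$$F_i(x)=f_i(x_i)+\alpha\sum_{j\ne i}A_{ij}h_{ij}(x_i,x_j)\pmod 1, \tag{1}$$

with $A_{ij}\in\{0,1\}$ and $0<\alpha\le1$. The *inputs* of node $i$ form the set $S_i=\{j:A_{ij}=1\}$. We write $D\ge1$ for an upper bound on all in-degrees and out-degrees. The following assumptions hold throughout.

*(i) Network library.* The $f_i$ belong to a fixed compact set $\mathcal F$ of maps $x\mapsto dx+p(x)$, where $d\in\mathbb Z$ and $p$ is a real trigonometric polynomial of degree at most $r$. The $h_{ij}$ belong to a fixed compact set $\mathcal H$ of real trigonometric polynomials of degree at most $r$ in two variables.

*(ii) Nondegenerate links.* For every $h\in\mathcal H$ and every $x\in\mathbb T$, the function $h(x,\cdot)$ is not constant. Examples are $g(x_j-x_i)$, $g(x_j)-g(x_i)$ and $g(x_j)$ with $g$ nonconstant.

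*(iii) Random initial state.* The point $x(0)$ is uniformly distributed on $\mathbb T^N$.

*(iv) Chaos.* For some $\sigma>1$, one of the following holds.

- **(W) Weak coupling.** All $f_i$ equal one map $f$ with $|f'|\ge\sigma$, and $\alpha D$ is small.
- **(E) Expansion.** We have $\|DF(x)\zeta\|_1\ge\sigma\|\zeta\|_1$ for all $x$ and $\zeta$.

Regime (E) allows different maps and couplings of order one. It holds, for instance, if $|f_i'|\ge\sigma+\alpha D(\max_{\mathcal H}\|\partial_1h\|_\infty+\max_{\mathcal H}\|\partial_2h\|_\infty)$.

In regime (W), let $H(\mu)$ be the entropy of an $f$-invariant probability measure $\mu$, and let $\lambda(\mu)=\int\ln|f'|\,d\mu$. Put

$$\tau(q)=\min_\mu\big(q\lambda(\mu)-H(\mu)\big),\qquad K_q=\frac{\tau(q)}{q-1},\qquad K_1=\tau'(1). \tag{2}$$

The $K_q$ are the Rényi entropies of the physical measure of $f$. In particular, $K_1$ is its Kolmogorov–Sinai entropy and $K_2$ is the correlation entropy of [GP83].

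## 3. Reconstruction problem

We observe $y(t)=x(t)+z(t)$ for $0\le t\le n$, where $n=\lceil c\ln N\rceil$. The noise has *level* $\xi$ if

$$\frac1n\sum_{t=0}^n|z_j(t)|\le\xi\quad\text{for every node } j. \tag{3}$$

It may depend on the orbit in any way. Independent centred Gaussian noise of standard deviation $s$ has level $Ks$ outside an event of probability at most $N4^{n+1}e^{-Kn}$. For large $K$, this is below any prescribed power of $N$.

Fix an integer $\Delta\ge1$. A *model* for node $i$ with inputs $S$, where $i\notin S$ and $|S|\le\Delta$, is a function

$$\Phi(x)=\hat f(x_i)+\alpha\sum_{j\in S}\hat h_j(x_i,x_j),\qquad \hat f\in\mathcal F,\quad \hat h_j\in\mathcal H.$$

Its *misfit* is $\frac1n\sum_{t<n}|y_i(t+1)-\Phi(y(t))|_{\mathbb T}$. Models are uniformly Lipschitz, so replacing $y$ by $x$ changes the misfit by at most $C_0\xi$, where $C_0=C_0(\mathcal F,\mathcal H,\Delta)$.

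The **sparsest fit** returns a smallest set $\hat S_i$ that carries a model of misfit at most $2C_0\xi$, or the empty set if there is none. It uses only the library, $\alpha$, $\Delta$ and $\xi$. The search may be restricted to a finite $C_0\xi$-dense set of models. For fixed parameters it then takes $O(N^{\Delta+1}\ln N)$ operations.

Suppose that $|S_i|\le\Delta$ and $\hat S_i\ne S_i$. Let $a=|S_i\setminus\hat S_i|$ count the *missed* inputs and $b=|\hat S_i\setminus S_i|$ the *false* ones. The true set is admissible, so $|\hat S_i|\le|S_i|$. Writing $G=F_i-\Phi$ for the *residual* of the selected model, we obtain

$$a\ge1,\qquad b\le a,\qquad \frac1n\sum_{t<n}|G(x(t))|_{\mathbb T}\le3C_0\xi. \tag{4}$$

## 4. Main results: informal statements

We proceed in four steps. (I) An additive relation among orbits destroys half of their entropy. (II) This makes (4) unlikely, and bounds the errors of the sparsest fit. (III) No method achieves a better exponent. (IV) A geometric version of step (I) holds beyond weak coupling.

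### 4.1. The entropy law

Define

$$E(c)=\begin{cases}\min_{1\le q\le2}\big(q-c\,\tau(q)\big),& c\le2/K_2,\\[2pt] 1-cK_2/2,& c>2/K_2.\end{cases}$$

The function $\tau$ is concave with $\tau(1)=0$, and $\tau(q)/q$ is nondecreasing for $q>0$ by (2). Hence $E(c)<1$ exactly when $c>1/K_1$, and $E(c)>0$ exactly when $c<2/K_2$.

> **Theorems 2 and 4 (Entropy law).** In regime (W), with bounded degrees and noise small relative to $\alpha$, the sparsest fit errs on average at no more than about $N^{E(c)}$ nodes. For $c<2/K_2$ and Gaussian noise of size proportional to $\alpha$, every method errs at about that many nodes on some directed networks.

For the doubling map, the two thresholds are $\log_2N$ and $2\log_2N$. A restricted isometry of order $s$ with $m$ columns needs at least a constant times $s\ln(m/s)$ rows [FR13, Chapter 10]. Arguments based on that property therefore cannot give a degree-free constant.

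### 4.2. Networks with hubs

> **Theorem 3 (Hubs).** In regime (W), suppose that $f$ and a common coupling function are known, and that the graph is undirected with only sparse subgraphs. If the noise is small relative to $\alpha$, then any $c>2/K_2$ suffices to find all links.

**Remark 1 (Examples).** Theorem 3 covers stars, trees, planar graphs and Barabási–Albert networks. Since $\alpha D$ must be small, the admissible coupling and noise decrease as the hubs grow.

### 4.3. Beyond weak coupling

> **Theorem 5 (Expanding networks).** In regime (E), with bounded degrees, any $c>2/\ln\sigma$ suffices to find all links, provided the noise is below a level that does not depend on $N$.

## 5. Preliminaries

Constants denoted by $C$ may change from line to line. They never depend on $N$ or $n$.

### 5.1. Expanding maps

Let $f$ be as in (W). It acts coordinatewise on each torus $\mathbb T^k$. We write $\mu_j$ for the marginals of a measure $\mu$. We use three standard facts.

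**(T1) Thermodynamic formalism** [PU10]. The function $\tau$ is differentiable. The minimum in (2) is attained by an ergodic measure $\mu^{(q)}$, and $\tau'(q)=\lambda(\mu^{(q)})$. An *$n$-cylinder* is an arc between consecutive $n$-th preimages of a chosen fixed point of $f$. The lengths of the $n$-cylinders satisfy $\sum_Q|Q|^q=e^{-n\tau(q)+o(n)}$. At least $e^{nH(\mu^{(q)})-o(n)}$ of them have length at least $e^{-n\lambda(\mu^{(q)})-o(n)}$.

**(T2) Large deviations** [Kif90, You90]. For a probability measure $\mu$ on $\mathbb T^k$, put $I(\mu)=\sum_j\lambda(\mu_j)-H(\mu)$ if $\mu$ is invariant, and $I(\mu)=\infty$ otherwise. Then $I$ is nonnegative and lower semicontinuous, and it does not increase when we pass to a marginal. Let $\mathsf m_n(v)=\frac1n\sum_{t<n}\delta_{f^tv}$. For every closed set $\mathcal C$ of measures,

$$\limsup_{n\to\infty}\frac1n\ln\operatorname{Leb}\{v:\mathsf m_n(v)\in\mathcal C\}\le-\inf_{\mathcal C}I.$$

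**(T3) Abramov–Rokhlin formula** [LW77]. For an invariant measure $\mu$ and a coordinate projection $\pi$,

$$H(\mu)-H(\pi_*\mu)=\sup_{\mathcal Q}\lim_{n\to\infty}\tfrac1nH_\mu(\mathcal Q^n\mid\pi).$$

Here $\mathcal Q$ ranges over finite partitions, $\mathcal Q^n=\bigvee_{t<n}f^{-t}\mathcal Q$, and $H_\mu(\cdot\mid\pi)$ is conditional Shannon entropy.

### 5.2. Analytic sets

**(A1)** The zero set of a nonzero real-analytic function on a connected analytic manifold lies in a countable union of analytic submanifolds of smaller dimension. Indeed, in a chart, each zero is a regular zero of the function or of one of its iterated partial derivatives.

**(A2) Uniformization** [BM88]. A compact real-analytic set of dimension $s$ is the image of a compact analytic manifold of dimension $s$ under an analytic map. Consequently, if it has codimension $\ell$ in a torus, its $\beta$-neighbourhood has volume $O(\beta^\ell)$.

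## 6. An additive relation costs half of the entropy

**Theorem 1.** *Let $f$ be a real-analytic circle map with $|f'|>1$. For $w\in\mathbb T^p$ and $v\in\mathbb T^k$, let*

$$G(w,v)=g_0(w)+\sum_{j=1}^kg_j(w,v_j),$$

*where all terms are real-analytic, and $g_j(w,\cdot)$ is nonconstant for every $w$ and every $j\ge1$. Let $\mu$ be an $f$-invariant probability measure on $\mathbb T^{p+k}$, with marginals $\mu_w,\mu_1,\dots,\mu_k$. If $G=0$ almost everywhere with respect to $\mu$, then*

$$H(\mu)\le H(\mu_w)+\frac12\sum_{j=1}^kH(\mu_j).$$

One equation usually removes one degree of freedom. Under the dynamics, an additive equation removes half of them. The factor $\frac12$ is attained when coordinates coincide in pairs. The statement is similar in spirit to the description of invariant varieties of coordinatewise polynomial maps in [MS14], which we do not use.

We begin with a criterion for a projection to preserve entropy.

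**Lemma 1.** *Let $\mu$ be ergodic, and let a coordinate projection $\pi$ be injective on a Borel set $V$ with $\mu(V)>0$. Then $H(\mu)=H(\pi_*\mu)$.*

*Proof.* Given $\varepsilon>0$, choose $T$ so that $U=\bigcup_{t\le T}f^{-t}V$ has measure greater than $1-\varepsilon$. If $f^tx\in V$, then $\pi(x)$ determines $f^tx$. Since $f^t$ has finite degree, $U$ meets each fibre of $\pi$ in at most $M$ points, for some $M=M(T)$. Conditioning on membership in $U$ gives

$$H_\mu(\mathcal Q^n\mid\pi)\le\ln2+\ln M+\varepsilon n\ln|\mathcal Q|.$$

The claim follows from (T3). ∎

### 6.1. Proof of Theorem 1

All the entropies involved are integrals over the ergodic decomposition of $\mu$, so we may assume that $\mu$ is ergodic.

Among the connected analytic submanifolds of positive measure, choose one, $V$, of least dimension. We may assume that it is covered by one chart. By (A1), an analytic function on $V$ either vanishes identically or is nonzero $\mu$-almost everywhere on $V$. In particular,

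$$G\circ f^t\equiv0\ \text{ on } V\quad\text{for all } t\ge0. \tag{5}$$

For $B\subset\{1,\dots,k\}$, let $\pi_B(w,v)=(w,v_B)$. Applying the same dichotomy to minors, we see that each $\pi_B|_V$ attains its maximal rank almost everywhere. Choose a point $P$ in the support of $\mu|_V$ at which all these ranks are maximal. They are constant near $P$.

Let $W$ be the local fibre of $\pi_\emptyset|_V$ through $P$. It is a submanifold on which $w$ is constant. Choose $B$ so that $v_B$ is a system of local coordinates on $W$. Then $\pi_B|_V$ is an immersion at $P$.

We claim that $\pi_{B^c}|_V$ is also an immersion at $P$. Suppose it is not. By constancy of rank, its kernel contains a continuous nonvanishing vector field $\zeta$ near $P$. Only the components $\zeta_l$ with $l\in B$ can be nonzero, and we may assume that one of them, $\zeta_j$, never vanishes. Differentiating (5) along $\zeta$ gives

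$$\sum_{l\in B}(\partial_{v_l}g_l)(f^tw,f^tv_l)\,(f^t)'(v_l)\,\zeta_l=0 \tag{6}$$

at all points of $W$ near $P$.

On $W$, the coordinates $v_l$ with $l\in B$ range independently over small intervals. For large $t$, the map $f^t$ sends each of these intervals onto $\mathbb T$. We can therefore choose the $v_l$ so that $f^tv_l$ is a critical point of $g_l(f^tw,\cdot)$ for every $l\in B\setminus\{j\}$, while $f^tv_j$ is not a critical point of $g_j(f^tw,\cdot)$. Exactly one term in (6) is then nonzero, a contradiction.

Thus $\pi_B$ and $\pi_{B^c}$ are both injective on a neighbourhood of $P$ in $V$, and this neighbourhood has positive measure. Lemma 1 and subadditivity give

$$H(\mu)\le H(\mu_w)+\sum_{j\in B}H(\mu_j),\qquad H(\mu)\le H(\mu_w)+\sum_{j\notin B}H(\mu_j).$$

Averaging the two inequalities proves the theorem. ∎

### 6.2. Consequence for the rate function

The next corollary gives different weights to true and false inputs. The interpolation follows Gallager's method for random codes [Gal65].

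**Corollary 1.** *In Theorem 1, write $k=a+b$, and let $\mu'$ be the marginal of $(w,v_1,\dots,v_a)$. For $\theta\in[0,1]$ and $q=1+\theta$,*

$$(1-\theta)I(\mu')+\theta I(\mu)\ge(a+\theta b)\,\frac{\tau(q)}q.$$

*Proof.* Put $u=H(\mu')-H(\mu_w)$ and $U=H(\mu)-H(\mu_w)$, so that $u\le U$. Let $\Sigma_a=\sum_{j\le a}H(\mu_j)$ and $\Sigma_b=\sum_{j>a}H(\mu_j)$. Subadditivity gives $u\le\Sigma_a$, and Theorem 1 gives $2U\le\Sigma_a+\Sigma_b$. Therefore

$$q\big[(1-\theta)u+\theta U\big]=(1-\theta)u+2\theta U-\theta(1-\theta)(U-u)\le\Sigma_a+\theta\Sigma_b.$$

It follows that

$$(1-\theta)I(\mu')+\theta I(\mu)\ge I(\mu_w)+\sum_{j\le a}\Big(\lambda(\mu_j)-\frac{H(\mu_j)}q\Big)+\theta\sum_{j>a}\Big(\lambda(\mu_j)-\frac{H(\mu_j)}q\Big).$$

Each bracket is at least $\tau(q)/q$, and $I(\mu_w)\ge0$. ∎

## 7. Weakly coupled orbits have nearly independent shadows

We now compare the network with uncoupled maps, in the spirit of [BS88]. In this section we work in regime (W), and constants depend only on $f$ and $\mathcal H$.

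Lift the maps to $\mathbb R^N$ and write $F=f+P$. The coupling term $P$ is periodic, and it is $C\alpha D$-Lipschitz in both the $\ell^1$ and the $\ell^\infty$ norm. For small $\alpha D$, the lift $F$ is therefore a diffeomorphism that expands both norms by at least $\sigma_1=(1+\sigma)/2$. Define the *shadow* of the orbit by

$$v=f^{-n}F^n(x(0)),\qquad v(t)=f^t(v).$$

Then $v(n)=x(n)$. The map $x(0)\mapsto v$ commutes with integer translations, so it is a diffeomorphism of $\mathbb T^N$. Let $\varrho$ be the density of $v$.

**Lemma 2.** *If $\alpha D$ is small enough, the following hold.*

1. *For $0\le t\le n$ we have $|x_j(t)-v_j(t)|\le C\alpha D$. If $j$ has no inputs, then $x_j(t)=v_j(t)$.*
2. *The conditional density of $v_j$, given any set of other coordinates, lies between $e^{-C\alpha Dn}$ and $e^{C\alpha Dn}$.*
3. *Let $F'$, also with degrees at most $D$, arise from $F$ by changing the source of at most $u$ links. Let $x'(t)$ be its orbit with the same shadow $v$, and let $\varrho'$ be its shadow density. Suppose that $|x_j(t)-x_k(t)|_{\mathbb T}\le\omega\le1$ for all $t\le n$ whenever a source $j$ is replaced by $k$. Then*

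$$\sum_{t\le n}\|x(t)-x'(t)\|_2^2\le CDnu\,\alpha^2\omega^2,\qquad|\ln\varrho(v)-\ln\varrho'(v)|\le C\alpha nu.$$

*Proof.* We have $\sigma|x_j(t)-v_j(t)|\le|x_j(t+1)-v_j(t+1)|+\|P_j\|_\infty$. Backward induction from $t=n$ gives item 1.

Put $\Theta(x)=\operatorname{diag}(f'(x_l))^{-1}DP(x)$. The change of variables formula reads

$$\ln\varrho(v)=\sum_{t<n}\Big[\sum_l\ln\frac{|f'(v_l(t))|}{|f'(x_l(t))|}-\ln\det\big(\mathrm{Id}+\Theta(x(t))\big)\Big]. \tag{7}$$

Write $|\cdot|_1$ for the sum of the absolute values of the entries of a matrix. On the convex set $\|\Theta\|_{\infty\to\infty}\le\frac12$, the entries of $(\mathrm{Id}+\Theta)^{-1}$ are bounded by $2$. Hence $\ln\det(\mathrm{Id}+\Theta)$ is $2$-Lipschitz there with respect to $|\cdot|_1$. Each link contributes to $P$ and $\Theta$ only terms equal to $\alpha$ times a smooth periodic function of its two endpoints. Thus

$$\|P(x)-P(\tilde x)\|_1+|\Theta(x)-\Theta(\tilde x)|_1\le C\alpha D\sum_l\min\{1,|x_l-\tilde x_l|\}. \tag{8}$$

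For item 2, let $v$ and $\tilde v$ differ only in coordinate $j$, and put $d(t)=\sum_{l\ne j}|x_l(t)-\tilde x_l(t)|$. Then $d(n)=0$, and (8) gives

$$\sigma d(t)\le d(t+1)+C\alpha D\,(1+d(t)).$$

Hence $d(t)\le C\alpha D$. Each bracket in (7) now changes by at most $C\alpha D$. To see this, use the bound on $d(t)$ for the terms $l\ne j$, item 1 for the term $l=j$, and (8) for the determinant. This proves item 2 when all other coordinates are given. The general case follows by averaging.

For item 3, in either norm,

$$\sigma_1\|x(t)-x'(t)\|\le\|x(t+1)-x'(t+1)\|+\|F'(x(t))-F(x(t))\|.$$

It follows that $\|x(t)-x'(t)\|_1\le Cu\alpha\omega$ and $\|x(t)-x'(t)\|_\infty\le CD\alpha\omega$. Their product bounds the squared Euclidean norm. Finally, $|\Theta(x)-\Theta'(x)|_1\le C\alpha u$ for every $x$. Together with (8), this shows that each bracket in (7) changes by at most $C\alpha u$. ∎

## 8. The sparsest fit attains the entropy exponent

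**Theorem 2.** *Consider regime (W), and fix $f$, $\Delta$, $c>0$ and $\delta>0$. There are $\varepsilon>0$ and $N_0$ with the following property. If $\alpha D\le\varepsilon$, the noise has level $\xi\le\varepsilon\alpha$, and $N\ge N_0$, then every node with at most $\Delta$ inputs satisfies*

$$\mathbb P(\hat S_i\ne S_i)\le N^{E(c)-1+\delta}.$$

In particular, if all in-degrees are at most $\Delta$ and $c>2/K_2$, then for small $\varepsilon$ the whole network is recovered with probability tending to one.

The proof has two parts. We first describe the empirical measures that can cause an error, and then bound their probability.

### 8.1. Errors produce additive relations

Let $w\in\mathbb T^p$ collect the probed node $w_1$ and its correctly identified inputs. Let $v_1,\dots,v_a$ be the missed inputs and $v_{a+1},\dots,v_{a+b}$ the false ones. A residual of *type* $(p,a,b)$ has the form

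$$G=(f-\hat f)(w_1)+\alpha\sum_{l=2}^p(h_l-\hat h_l)(w_1,w_l)+\alpha\sum_{j=1}^{a+b}\pm\tilde h_j(w_1,v_j),$$

where $\hat f\in\mathcal F$ and all coupling functions lie in $\mathcal H$. Put $\beta=\alpha+\|f'-\hat f'\|_\infty$. Then $G$ is $C\beta$-Lipschitz.

Fix the type. Let $\mathcal E_\varepsilon$ be the set of empirical measures $\mathsf m=\mathsf m_n(w,v)$ with $n\ge1/\varepsilon$ for which some residual with $\alpha\le\varepsilon$ satisfies $\int|G|_{\mathbb T}\,d\mathsf m\le\varepsilon\beta$. Let $\mathcal K=\bigcap_{\varepsilon>0}\overline{\mathcal E_\varepsilon}$. By compactness, every open set containing $\mathcal K$ contains $\mathcal E_\varepsilon$ for small $\varepsilon$.

**Lemma 3.** *Every $\mu\in\mathcal K$ is invariant. Either it satisfies the hypothesis of Theorem 1 with $k=a+b$, or its $w_1$-marginal has finite support. If only residuals with $\hat f=f$ are allowed, the first alternative holds.*

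*Proof.* Write $\mu$ as a limit of elements of $\mathcal E_\varepsilon$ with $\varepsilon\to0$. It is invariant because $n\to\infty$. Passing to a subsequence, we may assume that $\alpha/\beta$ and all coupling functions converge.

Suppose that $\lim\alpha/\beta>0$, which is automatic when $\hat f=f$. Then $\beta\to0$, so $f$ and $\hat f$ eventually have the same degree. Thus $G$ is represented by a real trigonometric polynomial of bounded degree with oscillation $O(\alpha)$. It comes within $o(\alpha)$ of an integer. After subtracting that integer, $G/\alpha$ is bounded, so a subsequence converges uniformly. The limit vanishes $\mu$-almost everywhere. By assumption (ii), it has the form required in Theorem 1.

Suppose that $\alpha/\beta\to0$, and regard $\varphi=f-\hat f$ as a real function on $[0,1]$. For some $\varepsilon'\to0$, all but $o(1)$ of the mass of the $w_1$-marginal lies in the set $\{|\varphi|_{\mathbb T}\le\varepsilon'\beta\}$. The function $\varphi$ has bounded range and boundedly many monotone pieces. This set is therefore a union of boundedly many intervals, on each of which $\varphi/\beta$ varies by at most $2\varepsilon'$. Along a subsequence, $\varphi'/\beta$ converges to a nonzero trigonometric polynomial, so the lengths of these intervals tend to zero. The limiting marginal has finite support. ∎

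### 8.2. Proof of Theorem 2

There are finitely many types, so we fix one. By (4), we may assume that $a\ge1$ and $b\le a$. Put $E^*=1-E(c)$, which is nonnegative. We claim that

$$\max\{cI(\mu'),\ cI(\mu)-b\}\ge E^*\qquad\text{for all }\mu\in\mathcal K. \tag{9}$$

If $c\le2/K_2$, let $q=1+\theta$ attain the minimum that defines $E(c)$. Otherwise let $q=2$ and $\theta=1$. Put $R=c\tau(q)/q$. In the first case, $R\le1$ and $E^*=R-\theta(1-R)$. In the second case, $E^*=R>1$. In both cases $R\ge E^*$.

If the $w_1$-marginal of $\mu$ has finite support, it has zero entropy. Then $cI(\mu')\ge c\lambda(\mu_{w_1})\ge R$, which gives (9).

Otherwise, Lemma 3 and Corollary 1 show that the maximum in (9) is at least

$$(1-\theta)\,cI(\mu')+\theta\big(cI(\mu)-b\big)\ge aR-\theta b(1-R).$$

If $R\le1$, this is at least $aE^*$, because $b\le a$. If $R>1$, it is at least $R$. This proves (9).

By lower semicontinuity, we can cover $\mathcal K$ by the interiors of finitely many closed balls, each of one of two kinds. On a ball of the first kind, $cI(\mu')\ge E^*-\delta/4$ throughout. On a ball of the second kind, $cI(\mu)\ge E^*+b-\delta/4$ throughout.

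Suppose that an error of the given type occurs at node $i$. By (4) and Lemma 2(1),

$$\frac1n\sum_{t<n}|G(v(t))|_{\mathbb T}\le3C_0\xi+C\alpha D\beta\le C\varepsilon\beta.$$

For small $\varepsilon$ and large $N$, the empirical measure of the shadows of the nodes involved therefore lies in one of the balls. By Lemma 2(2), the joint density of these shadows is at most $e^{C\varepsilon n}$.

For a ball of the first kind, we project onto the coordinates in $\{i\}\cup S_i$. These can be ordered in boundedly many ways, and the false inputs play no role. By (T2), the probability is at most $Ce^{C\varepsilon n}N^{-E^*+\delta/2}$.

For a ball of the second kind, we also sum over at most $N^b$ choices of false inputs. The probability is at most $CN^be^{C\varepsilon n}N^{-E^*-b+\delta/2}$.

Summing over balls and types proves the theorem once $\varepsilon$ is small. ∎

### 8.3. Hubs do not lengthen the time series

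Call an undirected graph *$\Delta$-sparse* if every set of $k$ nodes spans at most $\Delta k$ edges. Its maximum degree may be arbitrarily large. The idea of using symmetry to recover the links of hubs appears in [MHS+15].

**Theorem 3.** *Consider regime (W), with all $h_{ij}$ equal to one function $h$, and with $f$, $h$ and $\alpha$ known. Fix $\Delta$ and $c>2/K_2$. There are $\varepsilon>0$ and a method that recovers $A$ with probability tending to one, uniformly over all $\Delta$-sparse undirected networks with $\alpha D\le\varepsilon$ and noise level $\xi\le\varepsilon\alpha$.*

*Proof.* Since $\alpha D\le1$, the true rule $F_i$ has misfit at most $C_1\xi$ at every node, where $C_1=1+\|f'\|_\infty+\|\partial_1h\|_\infty+\|\partial_2h\|_\infty$. Among all $\Delta$-sparse graphs with this property, return one with the fewest edges.

Suppose that the answer is wrong. It then misses $m\ge1$ edges and has at most $m$ false edges. The missed edges touch at least $m/\Delta$ nodes. The missed and false edges together have at most $4m$ endpoints. Hence some node $i$ has $a\ge1$ missed and $b$ false neighbours, with $a+b\le4\Delta$.

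The common neighbours cancel in the residual at $i$. This residual therefore has type $(1,a,b)$, with $\hat f=f$. Its mean size along $y(t)$ is at most $2C_1\xi$, so its mean size along $v(t)$ is at most $C\varepsilon\alpha$.

Lemma 3 and Corollary 1, with $\theta=1$, give $I\ge(a+b)K_2/2$ on the corresponding set $\mathcal K$. As in Section 8.2, for any $\delta>0$ and small enough $\varepsilon$, a given tuple of nodes causes this event with probability at most $N^{-(a+b)cK_2/2+\delta}$.

A tuple consists of one oriented true edge and $a+b-1$ further nodes, so there are at most $2\Delta N^{a+b}$ tuples. Choosing $\delta<cK_2/2-1$ completes the proof. ∎

This method searches over graphs and is not efficient. We do not claim that $2/K_2$ is optimal within the undirected class.

## 9. No method has a better exponent

Take a network in regime (W) with $D=\Delta$. Let $J$ be a set containing at least a fixed positive fraction of the nodes. Assume that the out-neighbourhoods of the nodes in $J$ are nonempty, pairwise disjoint and disjoint from $J$. A greedy selection produces such a set whenever the number of links is proportional to $N$.

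For a permutation $\pi$ of $J$, let $F^\pi$ be the network in which each link $j\to i$ with $j\in J$ is replaced by $\pi(j)\to i$, keeping its coupling function. Its degrees are still at most $\Delta$.

We draw $\pi$ uniformly and observe $F^\pi$ with independent Gaussian noise of standard deviation $\kappa\alpha$, where $\kappa>0$ is fixed. The method may know the original network, the set $J$ and all parameters.

**Theorem 4.** *Fix $f$, $\Delta$, $0<c<2/K_2$ and $0<\delta<E(c)$. There is $\varepsilon>0$ with the following property. Suppose that $\alpha\le\varepsilon$, and that either $\alpha\le\varepsilon\kappa$ or the nodes of $J$ have no inputs. Then, for every method, as $N\to\infty$:*

1. *With probability tending to one, the inputs of at least $N^{E(c)-\delta}$ nodes are reconstructed wrongly.*
2. *If $c<1/K_1$, the expected number of out-neighbours of $J$ that are reconstructed correctly is $o(N)$.*

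The input set of an original out-neighbour of $j$ reveals $\pi(j)$. It therefore suffices to study estimates $\hat\pi:J\to J$ of $\pi$.

### 9.1. Twins can be exchanged

We give the method extra information: the shadow $v\in[0,1)^N$ and the lifted data $Y=X^\pi(v)+z$. Here $X^\pi(v)$ is the lifted orbit of $F^\pi$ with shadow $v$. Given $\pi$, the density of $(v,Y)$ is proportional to

$$L_\pi=\varrho_\pi(v)\exp\Big(-\frac{\|Y-X^\pi(v)\|_2^2}{2\kappa^2\alpha^2}\Big).$$

Let $n'=n+\lceil\sqrt n\rceil$. Call $j,k\in J$ *twins* if $v_j$ and $v_k$ lie in the same $n'$-cylinder. Their shadows then stay within $\sigma^{-\sqrt n}$ of each other up to time $n$.

**Lemma 4.** *Let $\eta>0$, and let $\varepsilon$ be small enough. Let $u\ge1$. For each $v$, let $T_v(\pi,\pi')$ be a symmetric Markov kernel that changes at most $u$ values of $\pi$, each into a twin. Draw $\pi'$ from $T_v(\pi,\cdot)$, independently of the noise. Then, for any sets $\mathcal S(\pi)$ indexed by permutations,*

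$$\mathbb P\big((v,Y)\in\mathcal S(\pi)\big)\le e^{\eta nu}\,\mathbb P\big((v,Y)\in\mathcal S(\pi')\big)+O(1/n).$$

*Proof.* Given $(v,\pi,\pi')$, we have

$$\ln\frac{L_\pi}{L_{\pi'}}=\ln\frac{\varrho_\pi}{\varrho_{\pi'}}+\frac{s^2}2+sg,\qquad s=\frac{\|X^\pi-X^{\pi'}\|_2}{\kappa\alpha},$$

where $g$ is a standard normal variable. Lemma 2(3) applies with $\omega=\sigma^{-\sqrt n}+C\alpha$. If the nodes of $J$ have no inputs, it applies with $\omega=\sigma^{-\sqrt n}$. In either case, for small $\varepsilon$ and large $N$, the first two terms sum to at most $\eta nu/2$, and $s^2\le\eta nu$.

By Chebyshev's inequality, $L_\pi\le e^{\eta nu}L_{\pi'}$ outside an event of probability at most $4/(\eta n)$. Where this inequality holds, use it to replace $L_\pi$ in $\sum_{\pi,\pi'}\int_{\mathcal S(\pi)}T_v(\pi,\pi')L_\pi$. Then exchange the names of $\pi$ and $\pi'$, using the symmetry of $T_v$. ∎

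### 9.2. There are many twins

**Lemma 5.** *Let $0<\gamma<E(c)$, and let $\varepsilon$ be small enough. With probability tending to one, uniformly in $\pi$, there are at least $N^{E(c)-\gamma}$ disjoint pairs of twins.*

*Proof.* Let $q_*$ attain the minimum that defines $E(c)$. Write $H$ and $\lambda$ for the entropy and the exponent of $\mu^{(q_*)}$. Optimality gives $(1-c\lambda)(q-q_*)\ge0$ for all $q\in[1,2]$. Hence

$$cH+\min\{1-c\lambda,\ 2(1-c\lambda)\}=cH+q_*(1-c\lambda)=E(c). \tag{10}$$

By (T1), there are at least $N^{cH-o(1)}$ cylinders of generation $n'$ with length at least $\ell=N^{-c\lambda-o(1)}$.

Reveal the $v_j$, $j\in J$, one at a time. By Lemma 2(2), each has conditional density at least $p=e^{-C\varepsilon n}$. We can therefore couple them with independent uniform points, so that $v_j$ equals its uniform point whenever an independent coin with success probability $p$ succeeds. Consequently, with probability tending to one, the $v_j$ contain a Poisson process of intensity $N'=p|J|/2$.

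In each of the chosen cylinders, take $\max\{1,\lfloor N'\ell\rfloor\}$ disjoint arcs of length $\min\{\ell,1/N'\}$. These arcs independently contain two Poisson points, each with probability at least $\min\{1,N'\ell\}^2/(2e)$. By (10), the expected number of arcs that do so is at least

$$N^{cH-o(1)}\min\{N'\ell,(N'\ell)^2\}\ge N^{E(c)-2Cc\varepsilon-o(1)}.$$

Chebyshev's inequality finishes the proof. ∎

### 9.3. Proof of Theorem 4

*Item 1.* Put $\gamma=\delta/3$, $M=\lceil N^{E(c)-\gamma}\rceil$ and $u=\lfloor N^{E(c)-2\gamma}\rfloor$. If $v$ has $M$ disjoint pairs of twins, select them by a rule that depends only on $v$. Let $T_v$ exchange the two members of each pair in a uniformly random set $U$ of $u$ selected pairs. For other $v$, let $T_v$ be the identity. This kernel is symmetric.

Let $\mathcal S(\pi)$ be the event that the pairs exist and that $\hat\pi$ differs from $\pi$ in at most $u/4$ places.

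Condition on $(v,Y,\pi)$, and suppose that some choice $U_0$ gives $(v,Y)\in\mathcal S(\pi')$. Any other such choice $U$ gives a permutation that differs from the first in at most $u/2$ places. Hence $|U\cap U_0|\ge u/2$, which has probability at most $2^u(u/M)^{u/2}$. Lemma 4, applied with $2u$, yields

$$\mathbb P\big((v,Y)\in\mathcal S(\pi)\big)\le\big(2e^{2\eta n}N^{-\gamma/2}\big)^u+o(1).$$

This tends to zero for small $\eta$. By Lemma 5, the number of errors exceeds $u/4\ge N^{E(c)-\delta}$ with probability tending to one.

*Item 2.* Choose $K>K_1$ and $\gamma>0$ with $cK<1-2\gamma$. Call an $n'$-cylinder *short* if its length is less than $e^{-n'K}$. For $s>0$, the short cylinders have total length at most

$$e^{-n'sK}\sum_Q|Q|^{1-s}=e^{-n'(sK+\tau(1-s))+o(n)}.$$

Since $\tau(1-s)=-sK_1+o(s)$, this is exponentially small for small $s$. By Lemma 2(2), for small $\varepsilon$ the expected number of nodes in short cylinders is $o(N)$.

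There are at most $N^{1-2\gamma}$ other cylinders. Hence the expected number of nodes whose twin class has fewer than $N^\gamma$ members is $o(N)$.

Fix $j\in J$. Let $T_v$ exchange the value $\pi(j)$ with a uniformly chosen member of its twin class. This kernel is symmetric. Let $\mathcal S(\pi)$ be the event that $\hat\pi(j)=\pi(j)$ and that this class has at least $N^\gamma$ members. Lemma 4 bounds its probability by $e^{2\eta n}N^{-\gamma}+o(1)$, uniformly in $j$ and in the estimate. Taking $\eta$ small and summing over $j$ and its out-neighbours proves item 2. ∎

### 9.4. The two thresholds

Fix $f$ and $\Delta$. Consider all directed networks in regime (W) with degrees at most $\Delta$, observed with Gaussian noise of standard deviation $\kappa\alpha$. Let $c_{\rm all}(\alpha,\kappa)$ be the infimum of those $c$ for which some method recovers $A$ with probability tending to one, uniformly over this class. Define $c_{\rm most}(\alpha,\kappa)$ in the same way, requiring only that the expected number of wrong nodes be $o(N)$.

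**Corollary 2.** *For every $\Delta\ge1$,*

$$\lim_{\alpha,\kappa\to0}c_{\rm all}(\alpha,\kappa)=\frac2{K_2},\qquad\lim_{\alpha,\kappa\to0}c_{\rm most}(\alpha,\kappa)=\frac1{K_1}.$$

*Proof.* The upper bounds follow from Theorem 2 and the Gaussian estimate after (3). For the lower bounds, apply Theorem 4 to $\lfloor N/2\rfloor$ disjoint links, with $J$ the set of their sources. Impossibility at one value of $c$ implies impossibility at all smaller values. ∎

**Remark 2 (The degree is paid for in precision).** The admissible noise must depend on $\Delta$. Let one node receive input from a uniformly random set $S$ of $\Delta$ nodes, with no other links and with $\alpha\Delta$ small.

By Lemma 2(2), the shadow carries at most $C\alpha\Delta n\le n$ nats of information about $S$. Given the shadow, only the recording of the receiving node depends on $S$. By Lemma 2(1) and the capacity of the Gaussian channel, it carries at most $\frac n2\ln(1+C^2\Delta^2/\kappa^2)$ nats. Fano's inequality then shows that reliable recovery requires

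$$\Delta\le c\Big(1+\tfrac12\ln\big(1+C^2\Delta^2/\kappa^2\big)\Big).$$

At fixed $c$, the number of reliable digits per measurement must therefore grow at least linearly with the degree.

## 10. A degree-free length holds beyond weak coupling

**Theorem 5.** *Fix $\Delta$, $\alpha$, $\sigma>1$ and $c>2/\ln\sigma$. There is $\xi_0>0$ such that, for noise of level $\xi\le\xi_0$, the sparsest fit recovers $A$ with probability tending to one. The convergence is uniform over all networks in regime (E) with degrees at most $\Delta$.*

The constant $2$ cannot be lowered. For $f(x)=dx$ with $d\ge2$ and small $\alpha$, one can take $\sigma$ arbitrarily close to $d$, while $K_2=\ln d$ in Theorem 4.

Shadows are no longer available, so we group the nodes into distant clusters and count dimensions. A *configuration* consists of a network as in Theorem 5, a node $i$, and a model $\Phi$ whose input set $S$ misses an input of $i$. Its *marked* nodes form the set $M=\{i\}\cup S_i\cup S$, and its residual is $G=F_i-\Phi$.

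Join two marked nodes if their distance in the underlying undirected graph is at most $R$. Let $k_R$ be the number of resulting connected classes.

**Proposition 1.** *For every $\delta>0$ there are $R$, $\eta>0$ and $n_0$ such that every configuration and every $n\ge n_0$ satisfy*

$$\mathbb P\Big(\frac1n\sum_{t<n}|G(x(t))|_{\mathbb T}\le\eta\Big)\le\sigma^{-n(k_R/2-\delta)}.$$

*Proof of Theorem 5 from Proposition 1.* Choose $\xi_0$ with $3C_0\xi_0\le\eta/2$. By (4), an error implies the event in Proposition 1 for some model in an $\eta/2$-dense set, whose size is bounded for each pair $(i,S)$. Since degrees are bounded, at most $CN^k$ pairs $(i,S)$ have $k_R=k$. The probability of an error is thus at most

$$C\sum_{k=1}^{2\Delta+1}N^{k-c(k/2-\delta)\ln\sigma}.$$

This tends to zero when $\delta$ is small. ∎

We prove Proposition 1 in three steps.

### 10.1. Orbits do not stay near thin sets

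All distances in this section are $\ell^1$ distances. In regime (E), the lift of $F$ is a diffeomorphism of $\mathbb R^N$ whose inverse contracts by $\sigma^{-1}$.

**Lemma 6.** *Let $\Lambda$ be a finite set and $\ell>0$. Let $Z\subset\mathbb T^\Lambda$ be a compact set whose $\beta$-neighbourhoods have volume $O(\beta^\ell)$. For every $\delta>0$ there are $\beta>0$ and $n_0$ with the following property. In any network as in Theorem 5 whose nodes include $\Lambda$, and for any $n\ge n_0$,*

$$\mathbb P\big(\operatorname{dist}(x_\Lambda(t),Z)\le\beta\text{ for at least }(1-\beta)n\text{ times }t<n\big)\le\sigma^{-n(\ell-\delta)}.$$

*Proof.* The entries of $DF^{-1}$ are bounded by $1$. Each matrix $\partial_jDF$ has boundedly many nonzero entries, all of bounded size. Hence $\ln|\det DF|$ is $C_2$-Lipschitz, with $C_2$ independent of $N$.

Let $\mathcal L$ be the transfer operator of $F$. If $\ln\rho$ is $K$-Lipschitz, then $\ln\mathcal L\rho$ is $(K+C_2)/\sigma$-Lipschitz. Let $\mathcal C$ be the cone of positive functions whose logarithm is $K_*$-Lipschitz, where $K_*=2+2C_2/(\sigma-1)$. It contains $\mathcal L^t1$ for all $t$.

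Take an integer $L$ with $\beta=\sigma^{-L}\le\frac12$, and set

$$\psi(x)=\beta^\ell+\exp\big(-\operatorname{dist}(x_\Lambda,Z)/\beta\big).$$

Then $\ln\psi$ is $\sigma^L$-Lipschitz and $\int\psi\le C\beta^\ell$, with $C$ independent of $L$. For $\rho\in\mathcal C$, it follows that

$$\mathcal L^L(\psi\rho)\in\mathcal C,\qquad\int\psi\rho\le e^{K_*|\Lambda|}\int\psi\int\rho.$$

By induction, $\mathbb E\prod_{l<m}\psi(x(t_0+lL))\le(C\beta^\ell)^m$ for all $t_0$ and $m$.

Let $m=\lfloor n/L\rfloor\ge1$. On the event in the lemma, one of the $L$ progressions with $0\le t_0<L$ contains at most $2\beta m$ exceptional times. Its product is at least $e^{-m}\beta^{2\beta m\ell}$. By Markov's inequality, the event has probability at most $L\,(C\beta^{\ell(1-2\beta)})^m$. Take $L$ large, and then $n$ large. ∎

### 10.2. A relation among $k$ clusters has codimension at least $k/2$

Suppose that Proposition 1 fails for some $\delta$. For each integer $\nu\ge1$, take a counterexample with $R=\nu$, $\eta=1/\nu$ and $n\ge\nu$.

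Degrees are bounded and the library is compact. Along a diagonal subsequence, the neighbourhoods of $M$ of every fixed radius stabilize as marked directed graphs, and all local maps, couplings and models converge. The limit is a finite or countable network $F$ with a residual $G$.

Let $V_0,\dots,V_{k-1}$ be the connected components of the limit, with $i\in V_0$. Each contains a marked node. The missed inputs lie in $V_0$, and all marked nodes outside $V_0$ are false inputs. For large $\nu$, the counterexamples have $k_R\le k$.

The function $G_t=G\circ F^t$ depends only on the finite set $\Lambda_t$ of nodes within distance $t$ of $M$. The components evolve independently. Two consequences of expansion pass to the limit.

**(E1)** The marked coordinates of $F^tx$ in $V_a$ can be given arbitrary values by moving $x$ a distance at most $|M|\sigma^{-t}$, changing only coordinates in $V_a$. To see this, pull back the desired point in each finite network, and take a limit of its coordinates in $\Lambda_t\cap V_a$.

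**(E2)** The $V_a$-part of $dG_t(x)$ vanishes if and only if the $V_a$-part of $dG(F^tx)$ vanishes. Indeed, the finite networks satisfy $\|\omega\circ DF^t\|_\infty\ge\sigma^t\|\omega\|_\infty$ for all covectors $\omega$. If $\omega$ is supported on $M$, this inequality involves only $\Lambda_t$.

For a missed or false input $j$, we have $\partial_jG=\pm\alpha\,\partial_2h(x_i,x_j)$ for some $h\in\mathcal H$. Whatever the value of $x_i$, we can make this derivative zero or nonzero by choosing $x_j$.

**Lemma 7.** *Let $\Lambda\supset M$ be finite, and let $W\subset\mathbb T^\Lambda$ be a nonempty submanifold of codimension $\ell$. Suppose that $G_t(x)=0$ for all $t$ whenever $x_\Lambda\in W$. Then $\ell\ge k/2$.*

*Proof.* Put $X_a=\mathbb T^{\Lambda\cap V_a}$ and $X_B=\prod_{a\in B}X_a$. Shrink $W$ so that its projections to all products $X_B$ have constant rank. Let $\mathcal N_p$ be the conormal space of $W$ at $p$, which has dimension $\ell$. If $x_\Lambda=p\in W$, then $dG_t(x)$ is supported on $\Lambda$ and belongs to $\mathcal N_p$.

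The fibres of $W\to X_0$ have codimension at most $\ell$ in $X_1\times\dots\times X_{k-1}$. Local coordinates on a fibre are thus obtained by omitting at most $\ell$ ambient coordinates. Let $B\subset\{1,\dots,k-1\}$ index the factors in which none is omitted. Then

$$|B|\ge k-1-\ell,$$

and the fibres project submersively to $X_B$.

Let $\operatorname{res}_p:\mathcal N_p\to T^*X_B$ be the map that keeps the components in $B$. Its kernel has constant dimension, because the projection of $W$ to the remaining factors has constant rank. Its image therefore depends continuously on $p$.

*The image has dimension at least $|B|$.* Fix $a\in B$ and a point $x$ with $x_\Lambda=p$. Keep all coordinates in $V_0$ fixed, so that $(F^tx)_i$ is fixed. By (E1), we can perturb $x$ in the components $V_b$, $b\in B$, so that the $V_b$-part of $dG(F^tx)$ is nonzero for $b=a$ and zero for $b\in B\setminus\{a\}$.

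For large $t$, the submersion property lets us return to $W$ by a small change in the factors outside $B\cup\{0\}$. This change does not affect the parts just arranged. By (E2), we obtain points $p_t\to p$ at which the image of $\operatorname{res}$ contains a unit covector supported on $X_a$. By continuity, the same holds at $p$. The covectors obtained for different $a$ are linearly independent.

*The kernel is nonzero.* If $W\to X_0$ is not a submersion, then some nonzero conormal covector is supported on $X_0$.

Otherwise, $W\to X_0\times X_B$ is a submersion. For large $t$, use (E1) in $V_0$ to make $\partial_jG(F^tx)\ne0$ for a missed input $j$. Next use (E1) to make the $V_b$-parts of $dG(F^tx)$ vanish for all $b\in B$. Return to $W$ by adjusting the remaining factors. By (E2), $dG_t(x)$ is a nonzero element of the kernel.

Combining the two statements gives $\ell\ge|B|+1\ge k-\ell$. ∎

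### 10.3. Proof of Proposition 1

Consider the compact analytic sets

$$Z_T=\{x\in\mathbb T^{\Lambda_T}:G_t(x)=0\text{ for all }t\le T\}.$$

We claim that some $Z_T$ is empty or has codimension at least $k/2$.

Suppose that $Z_T$ has codimension $\ell<k/2$. Write $Z_T=\varphi(Y)$ as in (A2), and consider a connected component $Y'$ of $Y$. One possibility is that $\varphi$ has rank less than $\dim Z_T$ everywhere on $Y'$. Otherwise, $\varphi(Y')$ contains a submanifold of codimension $\ell$. In that case, Lemma 7 provides a $t$ for which $G_t\circ(\varphi\times\mathrm{id})$ does not vanish identically on the product of $Y'$ with the remaining circles.

There are finitely many components, so we can choose $T'>T$ larger than all these values of $t$. By the area formula in the first case and (A1) in the second, $Z_{T'}$ has zero Hausdorff measure in dimension $|\Lambda_{T'}|-\ell$. It is therefore empty or has codimension at least $\ell+1$. Repeating this step finitely many times proves the claim.

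Fix such a $T$. By (A2), Lemma 6 applies to $Z_T$ with $\ell=k/2$. Let $\beta$ be the radius it provides.

By compactness, $\sum_{t\le T}|G_t|_{\mathbb T}\ge2\eta_0$ at distance at least $\beta$ from $Z_T$, for some $\eta_0>0$. By uniform convergence, the corresponding sum in the $\nu$-th counterexample is at least $\eta_0$ there, once $\nu$ is large.

On the event in Proposition 1, the number of times $t<n$ at which $x_{\Lambda_T}(t)$ is farther than $\beta$ from $Z_T$ is consequently at most

$$T+\frac{(T+1)n}{\nu\eta_0}.$$

For large $\nu$, this is at most $\beta n$. Lemma 6 then bounds the probability of the event by $\sigma^{-n(k/2-\delta)}$. Since $k_R\le k$, this contradicts the choice of the counterexamples. ∎

## 11. Conclusions

For directed, bounded-degree networks of identical expanding circle maps, in the limit of weak coupling and small relative noise, the minimum length of time series is determined by the isolated dynamics. Almost all nodes can be reconstructed from $(1/K_1)\ln N$ steps, and all of them from $(2/K_2)\ln N$ steps. The reason is that a cancellation among many orbits costs at least as much entropy as making them coincide in pairs. A dimension count of the same kind gives a degree-free length for expanding networks without weak coupling.

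The results have three limitations. The admissible coupling and noise come from compactness arguments and are not explicit. The sparsest fit is a combinatorial search, whereas Ergodic Basis Pursuit is a convex program. Finally, the proofs use uniform expansion, so they do not cover the logistic and optoelectronic examples of [PRS23].
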